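\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\DontPrintSemicolon
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Spectral Conditional Gradient Sliding:\\
Optimal Linear Minimization Complexity under a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
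\maketitle

\begin{abstract}
Second-order conditional gradient methods use Hessians to save evaluations of the objective. We show that Hessians also save calls to the linear minimization oracle, and we determine how many. Suppose that the objective is convex, that its Hessian is Lipschitz, and that the Schatten $p$-norm of the Hessian is bounded on the feasible region. We give a deterministic method that finds an $\eps$-optimal point of any compact convex set with $\mathcal O(\eps^{-(p+2)/(p+4)})$ linear minimizations if $1\le p\le2$, and with $\mathcal O(\eps^{-p/(p+1)})$ if $p\ge2$, independently of the dimension. For Hessians of bounded trace this replaces the Frank--Wolfe rate $T^{-1}$ by $T^{-5/3}$, using only $\mathcal O(\eps^{-1/5})$ Hessians. Strong convexity and strict complementarity are not needed, and constant-factor approximations of the Hessian suffice. We prove matching lower bounds. For $p>1$ they hold for all randomized methods that evaluate the objective and its derivatives polynomially often. For $p=1$ they hold for such methods if the queries stay within bounded distance of the feasible region.
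\end{abstract}

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\cx}f(x),
\end{equation}
where $\cx\subset\rr^n$ is compact and convex with diameter at most $D$, and $f:\rr^n\to\rr$ is convex with an $L_2$-Lipschitz Hessian. We know $\cx$ only through a point $x_0\in\cx$ and a \emph{linear minimization oracle} (LMO).

The \emph{Conditional Gradients} (CG) or \emph{Frank--Wolfe} algorithm \citep{FW56,LP66} reaches primal gap $\eps$ after $\mathcal O(LD^2/\eps)$ LMO calls, where $L$ bounds the largest eigenvalue of the Hessian. In high dimension this is optimal \citep{Jag13,Lan13}. Better bounds usually rest on the geometry of $\cx$: on its pyramidal width \citep{LJ15}, on its strong convexity \citep{GH15}, or on a low-dimensional optimal face \citep{Gar25}.

\emph{Conditional Gradient Sliding} \citep{LZ16} keeps the $1/\eps$ count of LMO calls and reduces the number of gradients. The \emph{Second-order Conditional Gradient Sliding} (SOCGS) algorithm of \citet{CP20} applies this idea to Newton's method. For a strongly convex objective on a polytope, under strict complementarity and after a burn-in phase, it needs $\mathcal O(\log\log1/\eps)$ gradients and Hessians. Its LMO bound is inherited from the first-order method that solves its subproblems. That bound depends on the pyramidal width, and on the Hessian only through the extreme eigenvalues.

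A Hessian contains more than its extreme eigenvalues. The instance behind the $1/\eps$ lower bound is the squared norm on a simplex, where all $n$ eigenvalues are equal. In contrast, the Hessians of the logistic loss and of the log-sum-exp function with bounded data have a trace that is bounded independently of $n$. This suggests the question that we answer: \emph{can second-order information reduce the number of LMO calls on an arbitrary convex set, and by how much?}

\subsection{Contributions and related work}

Suppose that the Schatten $p$-norm of the Hessian is at most $\Lambda$ on $\cx$, where $1\le p<\infty$. Define
\begin{equation}\label{eq:N}
A=\frac{\Lambda D^2}{\eps},\qquad B=\frac{L_2D^3}{\eps},\qquad
N(\eps)=\min\Big\{A,\ \max\big\{A^{\frac p{p+1}},\,(A^pB^2)^{\frac1{p+4}}\big\}\Big\}.
\end{equation}
We show that $N(\eps)$ is the LMO complexity of Problem~\eqref{eq:problem} in high dimension.

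The upper bound is attained by a deterministic method, which we call \emph{Spectral Conditional Gradient Sliding} (SCGS). It makes $\mathcal O(N(\eps))$ LMO and first-order calls (Theorem~\ref{thm:upper}). This follows from a bound that is valid for every spectrum (Theorem~\ref{thm:halving}). The lower bound is $\Omega(N/\log^2N)$ uniformly in the parameters, and $\Omega(N)$ as $\eps\to0$ (Theorem~\ref{thm:lower}). It allows randomization, arbitrary LMO directions, and outputs outside the convex hull of the LMO answers. At the endpoint $p=1$ it needs a restriction on the method, which SCGS satisfies.

Formula~\eqref{eq:N} shows that acceleration needs both spectral decay and a Lipschitz Hessian, since $N$ tends to the Frank--Wolfe bound $A$ when $p\to\infty$ and also when $L_2\to\infty$. It also shows a change of behavior at the Frobenius norm. For $p\ge2$ the exponent of $1/\eps$ is the one for quadratics, while for $p<2$ it is strictly larger.

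Newton steps were combined with conditional gradients by \citet{GM17}. For general convex sets, the Newton Frank--Wolfe method of \citet{LCT22} has an LMO bound $\mathcal O(\eps^{-\nu})$ with $\nu>1$, and the inexact contracting Newton method of \citet{DN23} has the bound $\mathcal O(1/\eps)$. \citet{TT26} obtain global linear and local quadratic convergence of the outer iterations on general convex sets, with an inner bound that is inversely proportional to the inner tolerance. None of these bounds improves on $1/\eps$. Smoothness of the feasible region does not help either \citep{Pok26}. Spectral decay has been used to speed up unconstrained gradient methods \citep{DSJ24}, and compactness of a dictionary to speed up greedy approximation \citep{SX22}.

If the bound may depend on the dimension, cutting-plane methods apply. The work closest to our inner loop is that of \citet{HWP26}. They localize a primal point and a multiplier in one ellipsoid and need $\mathcal O(n^2\log1/\eps)$ calls to each oracle. We use the same joint cut. As they do, we recover a feasible point in the manner of \citet{NOR10} and \citet{CJN14}. The center-of-gravity method is due to \citet{Lev65} and \citet{New65}, and the cubic upper model to \citet{NP06}. Our additions are a Gaussian measure shaped by the Hessian, which removes the dimension, and a convexity argument that permits steps far beyond the region where that Hessian is accurate.

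The lower bound hides directions by a random rotation, as in \citet{WS16}, and shields them by norm terms with decreasing weights, as in \citet{GKNS21}. Local smoothing of a maximum goes back at least to \citet{GN15}. We smooth along a binary tree, with a different width on each level, in order to control the spectrum of the Hessian.

\section{Preliminaries}

We fix a minimizer $x^*$ of Problem~\eqref{eq:problem} and call $x\in\cx$ \emph{$\eps$-optimal} if $f(x)-f^*\le\eps$. The symbol $\norm\cdot$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For $M\succ0$ we put $\norm u_M=\innp{u,Mu}^{1/2}$. A matrix $H\succeq0$ with eigenvalues $\lambda_i(H)$ has Schatten norm $\norm H_{S_p}=(\sum_i\lambda_i(H)^p)^{1/p}$. The convex conjugate of $q$ is $q^\star(y)=\sup_w\{\innp{y,w}-q(w)\}$. Logarithms are natural. Constants hidden in $\mathcal O(\cdot)$ are absolute unless we say otherwise.

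\subsection{The Conditional Gradients algorithm}

The call $\LMO(y)$ returns a minimizer of $\innp{y,\cdot}$ over $\cx$. A first-order call returns $f(x)$ and $\nabla f(x)$. The CG algorithm iterates $x_{t+1}=x_t+\frac2{t+2}(\LMO(\nabla f(x_t))-x_t)$.

\begin{theorem}[{\citealp[Theorem 1]{Jag13}}]\label{thm:cg}
If $\nabla^2f\preceq LI$ on $\cx$, then $f(x_t)-f^*\le2LD^2/(t+2)$ for all $t\ge1$.
\end{theorem}

\subsection{The Hessian oracle}

\begin{assumption}[Upper model]\label{ass:model}
At $x\in\cx$ the oracle $\Omega$ returns a matrix $H\succeq0$ such that
\[
f(x+w)\le f(x)+\innp{\nabla f(x),w}+\tfrac12\innp{w,Hw}+\tfrac{L_2}6\norm w^3\qquad\text{for all }w\in\rr^n.
\]
\end{assumption}

By Taylor's theorem, every $H\succeq\nabla^2f(x)$ has this property. Conversely, the property implies $H\succeq\nabla^2f(x)$. Our upper bounds use the constant $L_2$ only through Assumption~\ref{ass:model}.

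\begin{remark}[Inexact Hessians]
\citet{CP20} work with matrices that satisfy $\eta^{-1}H\preceq\nabla^2f(x)\preceq\eta H$, and require $\eta\to1$ as $x\to x^*$. Here any known constant $\eta$ is enough. The matrix $\eta H$ satisfies Assumption~\ref{ass:model}, and its Schatten norms are at most $\eta^2$ times those of $\nabla^2f(x)$.
\end{remark}

For a threshold $\rho>0$, the \emph{effective dimension} of $H$ is
\[
d_\rho(H)=\sum_{i:\,\lambda_i(H)>\rho}\log\frac{\lambda_i(H)}\rho .
\]
Since $\log s\le s^p$ for $s,p\ge1$, we have $d_\rho(H)\le(\norm H_{S_p}/\rho)^p$.

\subsection{Centroid cuts under a Gaussian measure}

The center-of-gravity method normally measures progress by volume, which costs a factor of the dimension. If every cut leaves a margin, a Gaussian measure can be used instead.

\begin{lemma}\label{lem:centroid}
Let $\pi$ be the centered Gaussian measure on $\rr^k$ with covariance $\Sigma\succeq I$, and let $\mathcal P_0=\rr^k$. For $t=1,\dots,T$, let $z_t$ be the centroid of $\pi$ restricted to $\mathcal P_{t-1}$, let $a_t\ne0$, and let $\mathcal P_t=\mathcal P_{t-1}\cap\{z:\innp{a_t,z-z_t}\ge0\}$. If a point $z^*$ satisfies $\innp{a_t,z^*-z_t}\ge2\norm{a_t}$ for all $t\le T$, then
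\[
T\le\tfrac54\big(\log\det\Sigma+\norm{z^*}_{\Sigma^{-1}}^2\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:centroid}.

\section{Spectral Conditional Gradient Sliding Algorithm}

Two obstacles prevent a Newton-type method from turning a small effective dimension into few LMO calls.
\begin{enumerate}
\item The guarantee for a CG subsolver depends on the largest eigenvalue of the model, even if only a few eigenvalues are large.
\item The Hessian is accurate to within $\rho$ only up to distance $\rho/L_2$. Steps of this length make too little progress to pay for the $d_\rho(H)$ directions of large curvature.
\end{enumerate}

We treat the second obstacle first. Fix $x\in\cx$, and put $g=\nabla f(x)$ and $H=\Omega(x)$. Let $M$ be obtained from $H$ by raising every eigenvalue below $\rho$ to $\rho$. Define
\[
\varphi(u)=f(x+u)-f(x)-\innp{g,u},\qquad q(w)=\tfrac12\norm w_M^2+\tfrac{L_2}6\norm w^3 ,
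\]
so that $\varphi\le q$. For all $u$ and $v$, the convexity of $\varphi$ gives
\begin{equation}\label{eq:split}
f(x+\tfrac12v)-f(x)\le\tfrac12\big[\innp{g,v}+\varphi(u)+q(v-u)\big].
\end{equation}
Here $u$ is a good step, which may be long and infeasible, and $v$ is an approximation of it built from LMO answers. The long step is charged to $f$ itself. The model is applied only to the error $v-u$, and it is applied at $x$, where the Hessian is known. The Hessian near $x+u$ plays no role.

For the first obstacle, we search for $u$ and for a correction $y$ to the LMO direction with the cuts of Lemma~\ref{lem:centroid}, using the covariance $M/\rho$ for each of them. Algorithm~\ref{alg:step} gives the details. It ends by minimizing
\[
J(\alpha)=\sum_{t\in\mathcal I}\alpha_t\big[\innp{g,v_t}+\varphi(u_t)\big]+q\Big(\sum_{t\in\mathcal I}\alpha_t(v_t-u_t)\Big)
\]
over probability vectors $\alpha$, which needs no oracle call. If $L_2=0$, we read $\rho^3/L_2^2$ as $+\infty$.

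\begin{algorithm}[t]
\caption{SCGS step}\label{alg:step}
\KwIn{Point $x\in\cx$, accuracy $\eps>0$, threshold $\rho>0$.}
\KwOut{Point $x^+\in\cx$.}
$g\leftarrow\nabla f(x)$, $H\leftarrow\Omega(x)$, and form $M$\;
$\Delta\leftarrow\min\{\eps,\rho^3/L_2^2\}$, \ $\gamma\leftarrow\Delta/\eps$, \ $T\leftarrow\lceil3d_\rho(H)+4000\,\gamma\rho D^2/\eps\rceil$\;
$S\leftarrow48\diag(\Delta^{-1/2}M^{1/2},\,(D/\eps)I)$, \ $\Sigma\leftarrow\diag(M/\rho,M/\rho)$\;
$\mathcal Z\leftarrow\{S(u,y):\norm u\le\gamma D,\ \norm y_{M^{-1}}\le\sqrt\Delta\}$\;
$\mathcal P_0\leftarrow\rr^{2n}$, \ $\mathcal I\leftarrow\{0\}$, \ $u_0\leftarrow0$, \ $v_0\leftarrow0$\;
\For{$t=1$ \KwTo $T$}{
 $z_t\leftarrow$ centroid of $\mathcal N(0,\Sigma)$ restricted to $\mathcal P_{t-1}$\;
 $\bar z_t\leftarrow$ point of $\mathcal Z$ nearest to $z_t$\;
 \eIf{$\norm{\bar z_t-z_t}\ge2$}{
  $a_t\leftarrow\bar z_t-z_t$\;}{
  $(u_t,y_t)\leftarrow S^{-1}\bar z_t$, \ $\mathcal I\leftarrow\mathcal I\cup\{t\}$\;
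  evaluate $\varphi(u_t)$ and $r_t\leftarrow\nabla\varphi(u_t)$\tcp*{one first-order call}
  $v_t\leftarrow\gamma(\LMO(g+y_t)-x)$\tcp*{one LMO call}
  $a_t\leftarrow S^{-1}(y_t-r_t,\ v_t-u_t)$\;}
 $\mathcal P_t\leftarrow\mathcal P_{t-1}\cap\{z:\innp{a_t,z-z_t}\ge0\}$\;}
$\alpha\leftarrow$ a minimizer of $J$ over probability vectors indexed by $\mathcal I$\;
\Return $x^+=x+\frac12\sum_{t\in\mathcal I}\alpha_tv_t$\;
\end{algorithm}

\begin{remark}[What is counted]
We count oracle calls in exact arithmetic. The remaining work consists of an eigendecomposition, projections onto two explicit ellipsoids, a convex problem over a simplex, and the centroids. None of these involves $\cx$. The proof of Lemma~\ref{lem:centroid} goes through with a larger constant if each cut removes a quarter of the mass, so the centroids may be replaced by sample averages, as in \citet{BV04}. The Hessian oracle is called only in $\cx$. First-order calls are made within distance $\gamma D$ of $\cx$.
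\end{remark}

\subsection{Global convergence}

\begin{lemma}[Progress of one step]\label{lem:step}
Under Assumption~\ref{ass:model}, Algorithm~\ref{alg:step} returns $x^+\in\cx$ with $f(x^+)\le f(x)$. If $f(x)-f^*\ge\eps$, then $f(x^+)\le f(x)-\Delta/16$.
\end{lemma}

The proof is in Appendix~\ref{app:step}.

\begin{theorem}[Halving the primal gap]\label{thm:halving}
Let Assumption~\ref{ass:model} hold, let $\rho>0$, and let $x\in\cx$ be $2\eps$-optimal. Starting from $x$, apply Algorithm~\ref{alg:step} with parameters $\eps,\rho$ a total of $\lceil16/\gamma\rceil$ times. The result is $\eps$-optimal. If $d_\rho(H)\le d$ for all matrices returned by $\Omega$, this takes $\mathcal O(1+\eps L_2^2/\rho^3)$ Hessian calls and
\begin{equation}\label{eq:general}
\mathcal O\left((1+d)\Big(1+\frac{\eps L_2^2}{\rho^3}\Big)+\frac{\rho D^2}\eps\right)
\end{equation}
first-order and LMO calls.
\end{theorem}

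\begin{proof}
The objective never increases. If the final gap exceeded $\eps$, every step would gain at least $\gamma\eps/16$ by Lemma~\ref{lem:step}. The total gain would be at least $\eps$, a contradiction. Each step makes one Hessian call and at most $T+1$ calls to each other oracle. Finally, $1/\gamma=\max\{1,\eps L_2^2/\rho^3\}$.
\end{proof}

The last term of \eqref{eq:general} is the CG bound with the largest eigenvalue replaced by an arbitrary threshold. The first term is the price of the eigenvalues above that threshold. Only Hessians at $2\eps$-optimal points enter the bound.

\subsection{Complexity analysis}

Suppose that $\norm{\Omega(x)}_{S_p}\le\Lambda$ on $\cx$ and that $A\ge1$. The full SCGS algorithm starts at $x_0$ and runs phases $j=0,\dots,\bar\jmath$, where $\bar\jmath=\lfloor\log_2A\rfloor$. Phase $j$ has the target $\eps_j=2^{\bar\jmath-j}\eps$. Put $A_j=\Lambda D^2/\eps_j$. If $j=0$ or $N(\eps_j)=A_j$, the phase consists of $\lceil2A_j\rceil$ iterations of CG. Otherwise it applies Theorem~\ref{thm:halving} with accuracy $\eps_j$ and threshold $\rho_j=N(\eps_j)\eps_j/D^2$.

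\begin{theorem}[Complexity of SCGS]\label{thm:upper}
Let Assumption~\ref{ass:model} hold, let $\norm{\Omega(x)}_{S_p}\le\Lambda$ on $\cx$ for some $p\in[1,\infty)$, and let $A\ge1$. Then SCGS returns an $\eps$-optimal point after $\mathcal O(N(\eps))$ first-order and LMO calls. For fixed $p,\Lambda,L_2,D$ and $\eps\to0$, the numbers of calls are those in Table~\ref{tab:main}.
\end{theorem}

The proof is in Appendix~\ref{app:complexity}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
Bounded norm & Hessian calls & First-order and LMO calls & Gap after $T$ LMO calls\\
\midrule
$p=1$ (trace) & $\mathcal O(\eps^{-1/5})$ & $\mathcal O(\eps^{-3/5})$ & $\mathcal O(T^{-5/3})$\\
$1<p<2$ & $\mathcal O(\eps^{-(2-p)/(p+4)})$ & $\mathcal O(\eps^{-(p+2)/(p+4)})$ & $\mathcal O(T^{-(p+4)/(p+2)})$\\
$p\ge2$ & $\mathcal O(\log1/\eps)$ & $\mathcal O(\eps^{-p/(p+1)})$ & $\mathcal O(T^{-1-1/p})$\\
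\bottomrule
\end{tabular}
\caption{Oracle calls of SCGS. The constants depend only on $p$, $\Lambda$, $L_2$ and $D$.}\label{tab:main}
\end{table}

\begin{remark}[Two examples]
Let $f(x)=\log\sum_ie^{\innp{c_i,x}+b_i}$ with $\norm{c_i}\le1$. Its second and third derivatives are central moments of a distribution on the $c_i$. Hence we may take $p=1$, $\Lambda=1$ and $L_2=2$, and the rate is $T^{-5/3}$ for any dimension and any number of terms.

For the regularized logistic loss $f(x)=\frac1m\sum_{i=1}^m\log(1+e^{-\innp{c_i,x}})+\frac\lambda2\norm x^2$ with $\norm{c_i}\le1$, the fixed matrix $H=\lambda I+\frac1{4m}\sum_ic_ic_i^\top$ satisfies Assumption~\ref{ass:model} with $L_2=0$. We have $d_\rho(H)\le1/(4\rho)$ for $\rho\ge\lambda$. With $\rho=\lambda+\sqrt\eps/D$, the bound \eqref{eq:general} becomes $\mathcal O(1+D/\sqrt\eps+\lambda D^2/\eps)$.
\end{remark}

\section{Lower bounds}

Fix $p,\Lambda,L_2,D$ and $\eps$. An \emph{instance} in $\rr^n$ consists of a polytope $\cx$ of diameter at most $D$, an LMO for it, a point $x_0\in\cx$, and a convex function $f$ whose Hessian is $L_2$-Lipschitz and satisfies $\norm{\nabla^2f}_{S_p}\le\Lambda$ on all of $\rr^n$. An \emph{objective call} returns the exact value, gradient and Hessian of $f$ at a point. A randomized method \emph{succeeds} if, on every instance, it outputs an $\eps$-optimal point with probability at least $1/2$.

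\begin{theorem}[Optimality of SCGS]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p\in[1,\infty)$, $A\ge2000$ and $\kappa\ge1$, and let $n$ be sufficiently large in terms of $p,A,B,\kappa$. Suppose that a method succeeds in $\rr^n$ with at most $n^\kappa$ objective calls and at most $T$ LMO calls. If $p=1$, suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] all objective calls are within distance $n^{1/4}D$ of $x_0$;
\item[(b)] the method is deterministic and makes at most $n/2$ objective calls.
\end{enumerate}
Then $T\ge cN(\eps)/\log^2(e+N(\eps))$. If $\eps$ is sufficiently small in terms of $p,\Lambda,L_2,D$, then $T\ge cN(\eps)$.
\end{theorem}

In particular, for $L_2>0$ the LMO counts in Table~\ref{tab:main} are optimal up to constant factors. For $p>1$ and $B\ge A^2$, the theorem says that spectral decay improves on CG by at most a squared logarithm.

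The proof is in Appendix~\ref{app:lower}. The hard polytope is close to a simplex whose $Kb$ vertices form $K$ blocks of size $b$. The LMO reveals a block only after the previous one has been explored, which takes about $b$ calls. The objective curves in about $b$ directions at a time, and these directions change from block to block. Up to logarithms, the spectral bound then requires $Kb^{1+1/p}\lesssim A$, and the Lipschitz bound requires $K^2b^{3/2}\lesssim B$. When both are tight, $Kb$ is of order $(A^pB^2)^{1/(p+4)}$.

\section*{Conclusion}

Second-order information reduces the number of linear minimizations on every compact convex set, provided that the spectrum of the Hessian decays. Under a Schatten bound and a Lipschitz Hessian, the optimal number is given by \eqref{eq:N}, in the sense of Theorems~\ref{thm:upper} and~\ref{thm:lower}.

These are results on oracle complexity, and we have not tested the method numerically. SCGS makes one first-order call per LMO call, which is more than the $\mathcal O(\eps^{-1/2})$ calls of Conditional Gradient Sliding. We do not know whether the optimal LMO count can be combined with an optimal number of calls to the objective.

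\newpage
\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}

\paragraph{Outline.}
\begin{itemize}
\item Appendix~\ref{app:centroid} proves the bound on Gaussian centroid cuts.
\item Appendix~\ref{app:scgs} analyzes the SCGS algorithm.
\item Appendix~\ref{app:lower} constructs the hard instances and proves Theorem~\ref{thm:lower}.
\end{itemize}

\section{Centroid cuts under a Gaussian measure}\label{app:centroid}

We use two classical facts. The first is Gr\"unbaum's inequality: under a log-concave probability density, every halfspace that contains the centroid has mass at least $1/e$ \citep[Lemma 5.12]{LV07}. The second is the inequality of \citet{Sid67}: centered jointly Gaussian variables satisfy $\Pr(|\xi_t|\le c_t\text{ for all }t)\ge\prod_t\Pr(|\xi_t|\le c_t)$.

\begin{proof}[Proof of Lemma~\ref{lem:centroid}]
The restriction of $\pi$ to a convex set is log-concave. Gr\"unbaum's inequality therefore gives $0<\pi(\mathcal P_t)\le(1-1/e)^t$.

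Let $\mathcal W=\{\xi:|\innp{a_t,\xi}|\le2\norm{a_t}\text{ for all }t\le T\}$. The margin condition implies $z^*+\mathcal W\subseteq\mathcal P_T$. Since $\mathcal W=-\mathcal W$,
\[
\pi(z^*+\mathcal W)=e^{-\norm{z^*}^2_{\Sigma^{-1}}/2}\int_{\mathcal W}\cosh\innp{\Sigma^{-1}z^*,\xi}\,d\pi(\xi)\ge e^{-\norm{z^*}^2_{\Sigma^{-1}}/2}\,\pi(\mathcal W).
\]
As $\Sigma^{-1}\preceq I$, the density of $\pi$ is at least $(\det\Sigma)^{-1/2}$ times the standard Gaussian density. By \v{S}id\'ak's inequality, the standard Gaussian measure of $\mathcal W$ is at least $0.95^T$. Hence
\[
(1-1/e)^T\ge e^{-\norm{z^*}^2_{\Sigma^{-1}}/2}(\det\Sigma)^{-1/2}\,0.95^T .
\]
Take logarithms and use $\log\frac{0.95}{1-1/e}>\frac25$.
\end{proof}

\section{Spectral Conditional Gradient Sliding}\label{app:scgs}

\subsection{Progress of one step}\label{app:step}

Write $\norm\cdot_*=\norm\cdot_{M^{-1}}$. The constraint $\Delta\le\rho^3/L_2^2$ is used only in the following estimate.

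\begin{lemma}\label{lem:conjugate}
For every $y$, we have $\varphi^\star(y)\ge q^\star(y)\ge\max\{0,\ \frac12\sqrt\Delta\norm y_*-\frac14\Delta\}$.
\end{lemma}

\begin{proof}
The first inequality follows from $\varphi\le q$, and $q^\star\ge0$ follows from $q(0)=0$. For $y\ne0$, put $w=\frac12\sqrt\Delta\,M^{-1}y/\norm y_*$. Then $\innp{y,w}=\frac12\sqrt\Delta\norm y_*$ and $\norm w_M^2=\Delta/4$. Since $M\succeq\rho I$, we have $\norm w\le\frac12\sqrt{\Delta/\rho}$. Therefore
\[
q(w)\le\frac\Delta8+\frac\Delta{48}\Big(\frac{L_2^2\Delta}{\rho^3}\Big)^{1/2}\le\frac\Delta4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\mathcal C=\gamma(\cx-x)$. This set is convex and contains every $v_t$, including $v_0=0$. As $\gamma\le1$, we have $x+\mathcal C\subseteq\cx$, so $x^+\in\cx$.

Let $\hat J=J(\alpha)$ be the minimum of $J$. Putting all weight on $t=0$ shows that $\hat J\le0$. Apply \eqref{eq:split} with $v=\sum_t\alpha_tv_t$ and $u=\sum_t\alpha_tu_t$, and use the convexity of $\varphi$. This gives $f(x^+)-f(x)\le\hat J/2$.

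It remains to show that $\hat J\le-\Delta/8$ when $f(x)-f^*\ge\eps$. Suppose instead that $\hat J>-\Delta/8$. We construct a point $z^*$ that contradicts Lemma~\ref{lem:centroid}.

\emph{The dual part of $z^*$.} For $t\in\mathcal I$, put $c_t=\innp{g,v_t}+\varphi(u_t)$ and $w_t=v_t-u_t$. Let $\hat w=\sum_t\alpha_tw_t$ and $\hat y=\nabla q(\hat w)$, so that $q^\star(\hat y)=\innp{\hat y,\hat w}-q(\hat w)$. The optimality of $\alpha$ gives
\begin{equation}\label{eq:dual}
c_t+\innp{\hat y,w_t}\ge\sum_{s\in\mathcal I}\alpha_s\big(c_s+\innp{\hat y,w_s}\big)=\hat J+q^\star(\hat y)>-\frac\Delta8+q^\star(\hat y)\qquad(t\in\mathcal I).
\end{equation}
For $t=0$ this says $q^\star(\hat y)<\Delta/8$. Lemma~\ref{lem:conjugate} then gives $\norm{\hat y}_*\le\sqrt\Delta$.

\emph{The primal part of $z^*$.} Let $\hat u=\frac\gamma2(x^*-x)\in\mathcal C$. By convexity of $f$,
\begin{equation}\label{eq:descent}
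\innp{g,2\hat u}+\varphi(2\hat u)=f(x+\gamma(x^*-x))-f(x)\le-\gamma\eps=-\Delta .
\end{equation}
Put $z^*=S(\hat u,\hat y)$. Since $\norm{\hat u}\le\gamma D/2$, we have $z^*\in\mathcal Z$.

\emph{Cuts without oracle calls.} Here $a_t=\bar z_t-z_t$ and $\norm{a_t}\ge2$. As $\bar z_t$ is the projection of $z_t$ onto $\mathcal Z$, we have $\innp{a_t,z^*-\bar z_t}\ge0$. Hence $\innp{a_t,z^*-z_t}\ge\norm{a_t}^2\ge2\norm{a_t}$.

\emph{Cuts with oracle calls.} Let $t\in\mathcal I\setminus\{0\}$. We have $\varphi(u_t)=\innp{r_t,u_t}-\varphi^\star(r_t)$, and Fenchel's inequality gives $\innp{r_t,\hat u}\le\frac12\varphi(2\hat u)+\frac12\varphi^\star(r_t)$. Therefore
\[
\varphi(u_t)\le\innp{r_t,u_t-\hat u}+\tfrac12\varphi(2\hat u)-\tfrac12\varphi^\star(r_t).
\]
The point $v_t$ minimizes $\innp{g+y_t,\cdot}$ over $\mathcal C$, so $\innp{g+y_t,v_t}\le\innp{g+y_t,\hat u}$. Add these two inequalities, subtract $\innp{y_t,u_t}$, and use \eqref{eq:descent}:
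\[
c_t+\innp{y_t,w_t}\le-\tfrac12\Delta-\tfrac12\varphi^\star(r_t)+\innp{y_t-r_t,\hat u-u_t}.
\]
By \eqref{eq:dual}, $c_t+\innp{\hat y,w_t}>-\Delta/8$. Since $S$ is symmetric, the last two inequalities and Lemma~\ref{lem:conjugate} give
\[
\innp{a_t,z^*-\bar z_t}=\innp{y_t-r_t,\hat u-u_t}+\innp{w_t,\hat y-y_t}
\ge\tfrac38\Delta+\tfrac12\varphi^\star(r_t)\ge\tfrac14\big(\Delta+\sqrt\Delta\norm{r_t}_*\big).
\]
In particular $a_t\ne0$. Because $\bar z_t\in\mathcal Z$, we have $\norm{y_t}_*\le\sqrt\Delta$ and $\norm{w_t}\le2\gamma D$. Thus
\[
\norm{a_t}\le\frac1{48}\Big(\sqrt\Delta\norm{y_t-r_t}_*+\frac\eps D\norm{w_t}\Big)\le\frac1{48}\big(3\Delta+\sqrt\Delta\norm{r_t}_*\big).
\]
It follows that $\innp{a_t,z^*-\bar z_t}\ge4\norm{a_t}$. As $\norm{\bar z_t-z_t}<2$, we obtain $\innp{a_t,z^*-z_t}\ge2\norm{a_t}$.

\emph{Counting the cuts.} We have $\Sigma\succeq I$, $\log\det\Sigma=2d_\rho(H)$, and
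\[
\norm{z^*}^2_{\Sigma^{-1}}=48^2\Big(\frac{\rho\norm{\hat u}^2}\Delta+\frac{\rho D^2\norm{\hat y}_*^2}{\eps^2}\Big)\le48^2\cdot\frac54\cdot\frac{\gamma\rho D^2}\eps .
\]
Lemma~\ref{lem:centroid} gives $T\le\frac52d_\rho(H)+3600\,\gamma\rho D^2/\eps$. This contradicts the choice of $T$.
\end{proof}

\subsection{Complexity analysis}\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $\cx$ we have $\nabla^2f(x)\preceq\Omega(x)\preceq\Lambda I$. By Theorems~\ref{thm:cg} and~\ref{thm:halving} and induction, phase $j$ ends at an $\eps_j$-optimal point.

Put $B_j=L_2D^3/\eps_j$ and $N_j=N(\eps_j)$. All $A_j$ and $N_j$ are at least $1$, and $A_0<2$. Hence a phase that runs CG makes $\mathcal O(N_j)$ calls. In any other phase,
\[
N_j<A_j,\qquad N_j^{p+1}\ge A_j^p,\qquad N_j^{p+4}\ge A_j^pB_j^2 .
\]
We may take $d=(\Lambda/\rho_j)^p=(A_j/N_j)^p\ge1$. Also $\eps_jL_2^2/\rho_j^3=B_j^2/N_j^3$. The bound \eqref{eq:general} becomes
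\[
\mathcal O\Big(\frac{A_j^p}{N_j^p}+\frac{A_j^pB_j^2}{N_j^{p+3}}+N_j\Big)=\mathcal O(N_j).
\]
Each of the three expressions in \eqref{eq:N} is proportional to a power of $1/\eps$ with exponent at least $1/2$. Thus $N_{j-1}\le N_j/\sqrt2$, and $\sum_jN_j=\mathcal O(N(\eps))$. The exponent $(p+2)/(p+4)$ exceeds $p/(p+1)$ exactly when $p<2$. This gives the last two columns of Table~\ref{tab:main}.

A phase that uses Hessians makes $\mathcal O(1+B_j^2/N_j^3)$ Hessian calls, and
\[
B_j^2/N_j^3\le\big(B_j^{2p+2}/A_j^{3p}\big)^{1/(p+4)} .
\]
The right-hand side is proportional to $\eps_j^{(p-2)/(p+4)}$. For $p<2$, the sum over $j$ is geometric. For $p\ge2$, each term is bounded because $\eps_j\le\Lambda D^2$, and there are $\mathcal O(\log1/\eps)$ phases.
\end{proof}

\section{Lower bounds}\label{app:lower}

We draw an instance at random and show that the method fails with probability greater than $1/2$. It then fails with probability greater than $1/2$ on some fixed instance. We may assume that the method respects its limits on the queries whatever answers it receives. The letter $C$ denotes absolute constants.

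Replacing $(f,\cx)$ by $(sf(\cdot/t),t\cx)$ and $\eps$ by $s\eps$ leaves $A$ and $B$ unchanged. It therefore suffices to construct instances at any convenient scale whose values of $A$ and $B$ are at most the given ones.

\subsection{Hidden signs and the quadratic instance}

Let $e_1,\dots,e_b$ be known orthonormal vectors, and let $\sigma_1,\dots,\sigma_b$ be independent uniform signs. A \emph{scan} with a vector $y$ visits the indices in order of decreasing $|\innp{y,e_i}|$, with ties in increasing order of $i$. It reads each sign that it visits, and stops at the first $i$ with $\sigma_i\innp{y,e_i}\le0$. If it stops, this $i$ is the smallest minimizer of $\sigma_i\innp{y,e_i}$. If it does not stop, it has read all the signs.

Below, the method learns about signs only through the starting point, which reveals one sign, and through scans. Given everything read so far, the unread signs are independent and uniform. A sign that is read for the first time therefore stops the scan with probability at least $1/2$. An LMO call ends at the latest when a scan stops, so it reads at most two new signs in expectation. If there are $m\ge4$ signs in total and $T\le m/32$, Markov's inequality gives
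\begin{equation}\label{eq:markov}
\Pr(\text{at least }m/2\text{ signs are read})\le\frac{2T}{m/2-1}\le\frac14 .
\end{equation}

The first instance is that of \citet{Jag13} and \citet{Lan13} with hidden signs.

\begin{proposition}\label{prop:quadratic}
If $A\ge2000$ and $n\ge A$, a successful method has $T\ge A^{p/(p+1)}/1000$.
\end{proposition}

\begin{proof}
Let $m=\lfloor(A/13)^{p/(p+1)}\rfloor$. Then $m\ge12$ and $m\ge A^{p/(p+1)}/26$. With the standard basis, take
\[
f(x)=\tfrac12\sum_{i\le m}x_i^2,\qquad\cx=\conv\{\sigma_ie_i:i\le m\},\qquad x_0=\sigma_1e_1 .
\]
The LMO returns the minimizing vertex of smallest index, which one scan determines. Here $f^*=1/(2m)$, the diameter is $\sqrt2$, and the Hessian is constant with Schatten norm $m^{1/p}$. For the accuracy $2/(13m)$, the instance has parameters $13m^{1+1/p}\le A$ and $0\le B$.

A feasible point with at most $3m/4$ nonzero coordinates has $f\ge2/(3m)$, so its gap is at least $1/(6m)>2/(13m)$. Suppose that fewer than $m/2$ signs are read. An output with more than $3m/4$ nonzero coordinates must then match at least $m/4\ge3$ unread signs in order to be feasible. By \eqref{eq:markov}, a method with $T\le m/32$ succeeds with probability at most $\frac14+\frac18$.
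\end{proof}

\subsection{The block instance}

Fix an integer $b\ge1$, a power of two $K=2^h\ge4$, and $\theta\in(0,1/5]$. Put $m=Kb$ and $R=2K\sqrt b$. Define
\[
\beta=\zeta=n^{-(p+1)/(4p)}\quad\text{if }p>1,\qquad\qquad\beta=n^{-1/3},\ \ \zeta=0\quad\text{if }p=1 .
\]
In both cases $n\beta^2$ is a positive power of $n$, while $\beta$ and $\zeta^2n^{1/p}$ tend to zero. We take $n$ so large that
\begin{equation}\label{eq:small}
3K^{3/2}R\beta\le1,\qquad K\zeta^2n^{1/p}\le1 .
\end{equation}

Let $(e_{j,i})_{j\le K,\,i\le b}$ be a uniformly random orthonormal system in $\rr^n$, and let $\sigma_{j,i}$ be independent uniform signs. The vectors with first index $j$ form \emph{block} $j$. Let $P_j$ be the orthogonal projector onto their span, and put $s_j=b^{-1/2}\sum_i\sigma_{j,i}e_{j,i}$. The vectors $s_j$ are orthonormal.

\paragraph{The feasible region.}
Fix a nonrandom polytope $\mathcal Q$ that lies between the origin-centered balls of radii $1/2$ and $1$, and fix an LMO for it. Put $\nu(y)=-\min_{z\in\mathcal Q}\innp{y,z}\ge\norm y/2$. With $\tau_j=2R\beta(K-j)$, let
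\[
\cx=\conv\bigcup_{j,i}\big(R\sigma_{j,i}e_{j,i}+\tau_j\mathcal Q\big),\qquad x_0=R\sigma_{1,1}e_{1,1}.
\]
By \eqref{eq:small}, $\cx$ has diameter at most $2R$, and its points have norm at most $2R$. The LMO selects the lexicographically first pair $(j,i)$ that minimizes
\begin{equation}\label{eq:score}
R\sigma_{j,i}\innp{y,e_{j,i}}-\tau_j\nu(y),
\end{equation}
and returns $R\sigma_{j,i}e_{j,i}+\tau_j\LMO_{\mathcal Q}(y)$.

\paragraph{The objective.}
Let $\omega(x)=\sqrt{4+\zeta^2\norm x^2}$, and define the convex functions
\[
\ell_j(x)=\sum_{k<j}\innp{s_k,x}+\sqrt{1+\norm{P_jx}^2}+(K-j)\,\omega(x),\qquad j=1,\dots,K.
\]
Note that $\ell_j$ does not depend on the signs of block $j$. The objective is a smoothed maximum of these functions.

Fix a convex $C^\infty$ function $\psi$ with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t-1$ for $t\ge2$. Then $0\le\psi'\le1$ and $\max\{0,t-1\}\le\psi(t)\le\max\{0,t\}$. Put
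\[
\mu_l=\frac\theta8\,2^{(1-\theta)l},\qquad E_0=0,\qquad E_l=2E_{l-1}+\mu_l .
\]
Place $\ell_1,\dots,\ell_K$ from left to right on the leaves of a complete binary tree. To a node of height $l\ge1$ whose left and right children carry $F^-$ and $F^+$, assign
\begin{equation}\label{eq:node}
F=F^-+\mu_l\,\psi\Big(\frac{F^+-F^--E_{l-1}}{\mu_l}\Big).
\end{equation}
Let $f$ be the function at the root. The right-hand side of \eqref{eq:node} is convex and nondecreasing in $(F^-,F^+)$, so $f$ is convex and smooth.

We also need a truncation $f_j$. It is defined in the same way, except that $F=F^-$ at each node where the path from the root to leaf $j$ turns left. Thus $f_j$ depends only on $\ell_1,\dots,\ell_j$.

\begin{lemma}\label{lem:tree}
The function $f$ has the following properties.
\begin{enumerate}
\item[(i)] $\max_j\ell_j-K/5\le f\le\max_j\ell_j$.
\item[(ii)] $\norm{\nabla^2f}_{S_p}\le C(b^{1/p}+\theta^{-2}K^\theta)$ on $\rr^n$, and $\nabla^2f$ is $C\theta^{-3}$-Lipschitz.
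\item[(iii)] If $\norm{P_kx}^2\le1+\zeta^2\norm x^2$ for all $k>j$, then $f=f_j$ in a neighborhood of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bounds on $\psi$ give $\max\{F^-,F^+-E_{l-1}-\mu_l\}\le F\le\max\{F^-,F^+\}$. By induction, a node of height $l$ satisfies
\begin{equation}\label{eq:sandwich}
\max_j\ell_j-E_l\le F\le\max_j\ell_j,
\end{equation}
where the maxima range over the leaves below that node. Moreover,
\[
E_h=\frac{K\theta}8\sum_{l=1}^h2^{-\theta l}\le\frac{K\theta}{8(2^\theta-1)}\le\frac K{8\log2}\le\frac K5 .
\]

(ii) The function $\xi\mapsto\sqrt{1+\norm\xi^2}$ has gradient of norm at most $1$, Hessian between $0$ and $I$, and third derivative of norm at most $C$. The corresponding bounds for $\omega$ are $\zeta$, $\frac12\zeta^2I$ and $C\zeta^3$. By \eqref{eq:small}, every leaf therefore satisfies $\norm{\nabla^2\ell_j}\le2$ and $\norm{\nabla^2\ell_j}_{S_p}\le b^{1/p}+1$, and has third derivative of norm at most $C$.

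Consider a node of height $l$, and put $\delta=\nabla F^+-\nabla F^-$. Differentiating \eqref{eq:node} gives
\begin{align*}
\nabla F&=(1-\psi')\nabla F^-+\psi'\nabla F^+,\\
\nabla^2F&=(1-\psi')\nabla^2F^-+\psi'\nabla^2F^++\mu_l^{-1}\psi''\,\delta\delta^\top,\\
\nabla^3F[u]^3&=(1-\psi')\nabla^3F^-[u]^3+\psi'\nabla^3F^+[u]^3\\
&\qquad+3\mu_l^{-1}\psi''\innp{\delta,u}\innp{u,(\nabla^2F^+-\nabla^2F^-)u}+\mu_l^{-2}\psi'''\innp{\delta,u}^3 .
\end{align*}
By the first identity, the gradient at a node is a convex combination of the gradients at its leaves. Two leaves $j<k$ below a node of height $l$ satisfy
\[
\norm{\nabla\ell_k-\nabla\ell_j}\le\norm{s_j+\dots+s_{k-1}}+2+K\zeta\le2^{l/2}+3 .
\]
Hence $\norm\delta\le4\cdot2^{l/2}$.

By the second identity, the Schatten norm and the operator norm of the Hessian each exceed their maximum over the two children by at most $C2^l/\mu_l\le C\theta^{-1}2^{\theta l}$. The sum of these increments up to height $l$ is at most $C\theta^{-2}2^{\theta l}$. This proves the Schatten bound, and also $\norm{\nabla^2F}\le C\theta^{-2}2^{\theta l}$ at height $l$.

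By the third identity, for a unit vector $u$, the quantity $|\nabla^3F[u]^3|$ exceeds its maximum over the two children by at most
\[
C\Big(\frac{2^{l/2}\,\theta^{-2}2^{\theta l}}{\mu_l}+\frac{2^{3l/2}}{\mu_l^2}\Big)\le C\theta^{-3}2^{(2\theta-1/2)l}\le C\theta^{-3}2^{-l/10}.
\]
These increments sum to at most $C\theta^{-3}$. Polarization turns this into the Lipschitz bound.

(iii) Let $j\le k<K$. Then
\[
\ell_{k+1}(x)-\ell_k(x)=\Big(\innp{s_k,x}-\sqrt{1+\norm{P_kx}^2}\Big)+\Big(\sqrt{1+\norm{P_{k+1}x}^2}-\omega(x)\Big).
\]
The first bracket is negative because $\innp{s_k,x}\le\norm{P_kx}$. The second is negative by hypothesis. Hence $\ell_k<\ell_j$ for all $k>j$, in a neighborhood of $x$. Consider a node of height $l$ at which the path to leaf $j$ turns left. All leaves of its right child have index greater than $j$. In this neighborhood, \eqref{eq:sandwich} gives $F^+\le\ell_j\le F^-+E_{l-1}$. The argument of $\psi$ is then nonpositive, so $F=F^-$.
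\end{proof}

\begin{lemma}\label{lem:gap}
If $x\in\cx$ satisfies $\norm{P_kx}\le\beta\norm x$ for all $k>K/2$, then $f(x)-f^*>K/4$.
\end{lemma}

\begin{proof}
The average of the points $R\sigma_{j,i}e_{j,i}$ is $\bar x=2\sum_js_j\in\cx$. We have $\omega(\bar x)\le2+2\zeta\sqrt K$. By \eqref{eq:small},
\[
\ell_j(\bar x)\le2(j-1)+\sqrt5+2(K-j)+2\zeta K^{3/2}\le2K+1\qquad\text{for all }j.
\]
Thus $f^*\le2K+1$ by Lemma~\ref{lem:tree}(i).

The vector $\sum_ks_k$ has norm $\sqrt K$, and its inner product with each $R\sigma_{j,i}e_{j,i}$ is $2K$. Since $\tau_j\le2KR\beta$, every $x\in\cx$ satisfies $\sum_k\innp{s_k,x}\ge2K-2K^{3/2}R\beta$. The terms with $k>K/2$ contribute at most $KR\beta$. By \eqref{eq:small}, $\sum_{k\le K/2}\innp{s_k,x}\ge2K-1$. As $\omega\ge2$, it follows that $\ell_{K/2}(x)\ge3K-1$. Lemma~\ref{lem:tree}(i) now gives $f(x)-f^*\ge\frac45K-2$, which exceeds $K/4$ for $K\ge4$.
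\end{proof}

\begin{proposition}\label{prop:block}
There is an absolute constant $C_0\ge1$ such that, if
\begin{equation}\label{eq:budget}
C_0Kb\big(b^{1/p}+\theta^{-2}K^\theta\big)\le A\qquad\text{and}\qquad C_0\theta^{-3}K^2b^{3/2}\le B,
\end{equation}
then every method as in Theorem~\ref{thm:lower} has $T>Kb/32$.
\end{proposition}

\begin{proof}
We use the diameter bound $2R=4K\sqrt b$ and the accuracy $K/4$. By Lemma~\ref{lem:tree}(ii) and \eqref{eq:budget}, the block instance is admissible after rescaling. Suppose that $T\le m/32$.

\emph{A simulation.} We run the method against simulated oracles, which keep blocks $1,\dots,j$ \emph{open}. They know the vectors of the open blocks and have read all signs of the blocks before $j$. Initially $j=1$, and only $\sigma_{1,1}$ has been read. An objective call is answered with $f_j$.

An LMO call with direction $y$ scans block $j$. If the scan does not stop and $j<K$, the oracle opens the next block, increases $j$, and scans that block with the same $y$. This continues until a scan stops or all blocks have been read. The signs read then determine the lexicographically first minimizer of \eqref{eq:score} among the open blocks, and the oracle answers with it. The simulated answers thus depend only on the open blocks and on the signs that have been read.

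\emph{The simulation is usually exact.} Regard the output as a final query. Let $\mathcal E$ be the event that every query $z$ of the simulated run satisfies $\norm{P_kz}\le\beta\norm z$ for all blocks $k$ that are not open when it is made.

On $\mathcal E$, the objective calls are answered correctly, by Lemma~\ref{lem:tree}(iii). For $p>1$, its hypothesis holds because $\zeta=\beta$. For $p=1$ under condition (a), it holds because $\beta\norm z\le n^{-1/3}(R+2Rn^{1/4})\le1$ for large $n$.

On $\mathcal E$, the LMO calls are also answered correctly. This is clear if all blocks are open. Otherwise a scan has stopped in block $j$, so some pair in that block has score \eqref{eq:score} at most $-\tau_j\nu(y)$. Every pair in a block $k>j$ has score at least
\[
-R\beta\norm y-\tau_k\nu(y)\ge-(2R\beta+\tau_k)\nu(y)\ge-\tau_j\nu(y),
\]
and ties are resolved in favor of earlier blocks. Hence the simulated run and the true run coincide on $\mathcal E$.

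Condition on the coins of the method, on all signs, and on the blocks that are open when a query $z$ is made. This determines $z$. Each vector $e$ of an unopened block is then uniform on the unit sphere of a subspace of dimension at least $n-m$. The standard bound on spherical caps \citep[Lemma 2.2]{Bal97} gives $\Pr(|\innp{e,z}|>t\norm z)\le2e^{-(n-m)t^2/2}$. With $t=\beta/\sqrt b$ and a union bound,
\[
\Pr(\mathcal E^c)\le2m(n^\kappa+T+1)\exp\Big(-\frac{(n-m)\beta^2}{2b}\Big)\le\frac18
\]
for large $n$.

\emph{The method fails.} Block $K/2+1$ is opened only after $m/2$ signs have been read. By \eqref{eq:markov}, with probability at least $5/8$ this block stays closed and $\mathcal E$ holds. Lemma~\ref{lem:gap} then shows that the output is infeasible or has gap greater than $K/4$.

\emph{Condition (b).} Here $\zeta=0$. We keep the random signs, but choose the vectors of each block when it is opened. We take them orthogonal to the earlier blocks and to all queries made so far. At the end we choose the remaining blocks in the same way, also orthogonal to the output. This is possible once $n/2+T+1+m\le n$. Now $P_kz=0$ whenever block $k$ was closed at the time of the query $z$, so the simulation is always exact. The estimate \eqref{eq:markov} still holds, because the chosen vectors depend only on signs already read. Hence some choice of signs yields an instance on which the deterministic method fails.
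\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $N=N(\eps)$, $N'=A^{p/(p+1)}$ and $N''=(A^pB^2)^{1/(p+4)}$. If $N''\le N'$, then $N=N'$, and Proposition~\ref{prop:quadratic} proves both claims. Otherwise $N'\le N=\min\{A,N''\}$. Put $b_0=(A/N)^p\ge1$ and $K_0=N/b_0=(N/N')^{p+1}\ge1$. Then
\[
K_0b_0^{1+1/p}=A,\qquad K_0^2b_0^{3/2}=(N^{p+4}/A^p)^{1/2}\le B .
\]
Let $b=\lfloor b_0\rfloor\ge b_0/2$. We claim that
\begin{equation}\label{eq:claim}
T\ge\theta^2N/C\qquad\text{for every }\theta\in(0,1/5]\text{ with }K_0^\theta\le2b^{1/p}.
\end{equation}
Put $K_1=\theta^2K_0/(3C_0)$. If $K_1<4$, then $N\le K_0N'\le12C_0\theta^{-2}N'$, and Proposition~\ref{prop:quadratic} gives \eqref{eq:claim}. If $K_1\ge4$, let $K$ be the largest power of two not exceeding $K_1$. Then
\[
C_0Kb\big(b^{1/p}+\theta^{-2}K^\theta\big)\le3C_0\theta^{-2}Kb^{1+1/p}\le A,\qquad C_0\theta^{-3}K^2b^{3/2}\le K_0^2b_0^{3/2}\le B .
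\]
Proposition~\ref{prop:block} gives $T>Kb/32\ge\theta^2N/(384C_0)$. This proves \eqref{eq:claim}.

Since $K_0\le N$, the value $\theta=1/(5\log(e+N))$ is always admissible in \eqref{eq:claim}. This proves the first bound of the theorem.

For the second bound, fix $p,\Lambda,L_2,D$, and let $\eps$ be small enough that $N''\le A$. Then $N=N''$. So $K_0$ is proportional to $\eps^{-(2-p)/(p+4)}$, and $b_0^{1/p}$ is proportional to $\eps^{-2/(p+4)}$. For small $\eps$ it follows that $K_0^{1/5}\le b_0^{1/p}\le2b^{1/p}$, and we may take $\theta=1/5$ in \eqref{eq:claim}.
\end{proof}

\end{document}
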